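# Beyond the Slater condition: exact violation rates of the virtual-queue algorithm for fixed convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with long-term constraints, the virtual-queue algorithm has violation $O(V)$ under the Slater condition and $O(\sqrt{VT})$ under common feasibility alone. Here $T$ is the horizon and $V\ge\sqrt T$ is the weight on the loss. We ask which rate holds for a given constraint.

We allow adversarial losses and a fixed feasible convex constraint, perturbed additively by a sequence whose partial sums are at most $\sigma$. We assume that $V=o(T)$ and that $V$ exceeds a constraint-dependent multiple of $\sqrt T+\sigma$. The answer is governed by a modulus $\omega$, which measures how far nearly feasible mixtures can lie from the actions whose violation can be repaid. The rate $O(V)$ holds if and only if $\omega(\varepsilon)=O(\varepsilon)$. If $\omega(\varepsilon)\asymp\varepsilon^\theta$ with $0<\theta<1$, the worst-case violation is $\Theta(T(V/T)^{1/(2-\theta)})$. These cases cover all semialgebraic problems. Polyhedral problems need no constraint qualification, whereas a linear error bound is insufficient in general.

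For arbitrarily varying constraints in dimension $T+1$, with a zero or small Slater margin, we also prove that no algorithm with the same dynamic regret guarantee improves the order of either known bound.

*Keywords:* Constrained online convex optimization; Virtual queues; Slater condition; Error bounds; Dynamic regret

## 1. Introduction

In online convex optimization (OCO) with long-term constraints, a learner chooses $a_t$ from a convex set $\mathcal A$ and then observes a convex loss $l_t$ and a vector $h_t$ of convex constraints. It aims to keep both its regret and the coordinates of $\sum_t h_t(a_t)$ small.

The virtual-queue algorithm [2,3] does this with one queue per constraint and one projected gradient step per round. Ding et al. [1] analyzed it against a dynamic benchmark of path length $P$. For $V=T^{1-\delta}$ and $\delta\le 1/2$, their regret bound is $O(V+TP/V)$. Their violation bound is $O(V/\lambda)$ when one action satisfies all constraints with margin $\lambda>0$, and $O(\sqrt{VT})$ when one action is merely feasible throughout.

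These are upper bounds, so they do not show what is lost when the Slater condition fails. We ask: *which property of a constraint determines the violation of the virtual queue, and which rates occur between the two known ones?*

### 1.1. Motivating examples

None of the following problems has a Slater point. The quoted rates are for $V$ a sufficiently large constant multiple of $\sqrt T$, where the bound of [1] is $O(T^{3/4})$.

**Exact flow balance.** Linear conservation laws on a polytope are pairs of opposite inequalities. We show that the violation is nevertheless $O(\sqrt T)$.

**A force constraint.** Ding et al. illustrate the failure of the Slater condition by $F_1^2/F_2\le0$. On $[-1,1]\times[1,2]$, its worst-case violation is $\Theta(T^{2/3})$, which is neither of their two rates.

**Linear constraints on a curved set.** Let $\mathcal A=\{x_1^2\le x_2\le1\}$ and require $x_2\le0$ and $x_1=0$. Every fixed loss gives violation $O(\sqrt T)$. Varying losses can give $\Theta(T^{2/3})$, although the benchmark never moves.

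### 1.2. Contributions

The first three results concern the virtual-queue algorithm with a fixed, additively perturbed constraint, under Assumptions 1 and 2 and with $V/T\to0$.

1. We give a necessary and sufficient condition for the Slater rate $O(V)$, for any number of constraints.
2. We determine the order of the worst-case violation when our modulus has order $\varepsilon^\theta$ with $\theta<1$. Every semialgebraic problem either has such a modulus or has the Slater rate.
3. We show that polyhedral problems always have the Slater rate, and that a linear error bound does not imply it.
4. For arbitrarily varying constraints, high dimension and a small margin, we show that $\min\{\sqrt{VT},V/\lambda\}$ is optimal among *all* algorithms with the regret guarantee of [1].

Section 2 reviews related work and Section 3 states the problem. Section 4 contains the analysis, Section 5 works out examples, and Section 6 concludes.

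## 2. Related work

Mahdavi et al. [4] obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ violation for fixed constraints. The queue analyses in [2,3] reach $O(\sqrt T)$ violation under the Slater condition. Neely [5] showed that a Lagrange multiplier suffices for drift-plus-penalty in stationary problems. Wei et al. [6] allowed varying losses and equality constraints under assumptions on the multipliers of time-averaged problems. All of these conditions are sufficient ones. We know of no earlier necessary and sufficient condition under adversarial losses.

Other work avoids the Slater condition by changing the algorithm [7–10]. Guo et al. [7] obtain bounded violation for fixed constraints by solving a penalized convex program in each round. Our first three results therefore describe the virtual queue, and are not lower bounds for other methods.

For varying constraints, Sinha and Vaze [8] reduced the violation from $T^{3/4}$ to $\tilde O(\sqrt T)$ at *static* regret $O(\sqrt T)$. Theorem 3 shows that this improvement is impossible at dynamic regret $O(\sqrt T(1+P))$ if the violation bound must be independent of $P$ and of the dimension. Its proof combines the high-dimensional idea of [8] with the block construction of [11].

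Our set of repayable actions comes from the minimal face of facial reduction [12]. Hölder error bounds for degenerate systems are classical [13]. For a static multiplier method, [14] gives primal error $\Theta(k^{-1/(2p-1)})$ after $k$ iterations in an example with contact order $p$. This is the same scaling as ours with $\theta=1/p$, but Section 5 shows that static error bounds do not determine the online rate. Our drift argument uses windows as in [2,3], and an orthogonal splitting of the queue reminiscent of [15].

**Table 1.** Violation of the virtual-queue algorithm, for $V$ a large constant multiple of $\sqrt T$.

| Ref. | Constraints | Condition | Violation |
|---|---|---|---|
| [1,2] | varying | Slater | $O(T^{1/2})$ |
| [1] | varying | common feasible point | $O(T^{3/4})$ |
| Cor. 1 | fixed | feasible | $o(T^{3/4})$ |
| Cor. 1 | fixed | $\omega(\varepsilon)=O(\varepsilon)$, also necessary | $O(T^{1/2})$ |
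| Cor. 2 | fixed | $\omega(\varepsilon)\asymp\varepsilon^\theta$, $0<\theta<1$ | $\Theta(T^{(3-2\theta)/(4-2\theta)})$ |

## 3. Problem statement and algorithm

### 3.1. OCO with a fixed long-term constraint

Norms are Euclidean, vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

**Assumption 1** *(Data).*

a) The set $\mathcal A\subset\mathbb R^d$ is compact and convex.

b) Each $l_t$ is convex and 1-Lipschitz. The observed subgradient $g_t$ at $a_t$ has norm at most 1.

c) We have $h_t=h+b_t$, where $b_t\in\mathbb R^m$ and $\|b_t\|\le1$. The map $h:\mathcal A\to\mathbb R^m$ has convex components, and $h(z)\le0$ for some $z\in\mathcal A$.

d) A constant $G\ge1$ bounds the diameter of $\mathcal A$, the norm and Lipschitz constant of $h$, and the operator norm of the observed matrix $J_t$ of subgradients of $h$ at $a_t$.

Put $\sigma=\max_{s\le t\le T}\|b_s+\dots+b_t\|$. The violation of a run is
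$$v=\max_k\Big[\sum_{t=1}^T h_{t,k}(a_t)\Big]_+ .$$

**Definition 1** *(Repayment modulus).* An action $a$ is *repayable* if $h(a)+s\,h(a')\le0$ for some $a'\in\mathcal A$ and $s>0$. Let $\mathcal R$ be the set of repayable actions. For $\varepsilon\ge0$, define
$$\omega(\varepsilon)=\sup\big\{\mathbb E_\mu\operatorname{dist}(a,\mathcal R):\ \mathbb E_\mu h(a)\le\varepsilon\mathbf 1\big\},$$
where $\mu$ ranges over finitely supported probability distributions on $\mathcal A$.

Under the Slater condition every action is repayable, so $\omega\equiv0$.

### 3.2. The virtual-queue algorithm

This is the algorithm of [2,3], with the proximal weight $\alpha=T$ used in [1].

> **Algorithm 1.** Choose $a_1\in\mathcal A$ and set $Q_1=0$. For $t=1,\dots,T$, play $a_t$ and update
> $$a_{t+1}=\arg\min_{a\in\mathcal A}\big\{\langle Vg_t+J_t^{\top}Q_t,a\rangle+T\|a-a_t\|^2\big\},$$
> $$Q_{t+1}=\big[Q_t+h_t(a_t)+J_t(a_{t+1}-a_t)\big]_+ .$$

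**Assumption 2** *(Parameters).* We have $\kappa(\sqrt T+\sigma)\le V\le T$, where $\kappa\ge1$ is a sufficiently large constant depending only on $\mathcal A,h,G$.

Fix the perturbations, the starting point and any rule for selecting subgradients. We study
$$W=V+\sup_{l_1,\dots,l_T}v .$$
Below, $C$ denotes constants depending only on $\mathcal A,h,G$, and not on $\kappa$.

**Remark 1.** When $\sigma=0$, Assumption 2 covers $V=\kappa\sqrt T$ and $V=T^{1-\delta}$ with $0<\delta<1/2$, for large $T$. Independent mean-zero perturbations satisfy $\mathbb E\sigma^2\le16T$ by Doob's inequality. For $\delta<1/2$ they are therefore covered with probability tending to one.

## 4. Algorithm analysis

Assumptions 1 and 2 are in force except in Section 4.4. We begin with the geometry. Define
$$\mathcal C=h(\mathcal A)+\mathbb R^m_+,\qquad \mathcal K=\bigcup_{s>0}s\,\mathcal C,\qquad L=\mathcal K\cap(-\mathcal K).$$
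The set $\mathcal C$ is convex and contains $\mathbb R^m_+$. Hence $\mathcal K$ is a convex cone and $L$ is a subspace. Let $I=\{k:\mathbf e_k\notin L\}$, where $\mathbf e_k$ is the $k$-th basis vector.

**Lemma 1** *(Geometry).*

a) $\mathcal R=h^{-1}(L)$, and this set is nonempty and compact.

b) For some $\rho\in(0,1]$, every $w\in L$ with $\|w\|\le\rho$ belongs to $\mathcal C$.

c) Some $p\in L^\perp$ has $p_k\ge1$ for $k\in I$ and $p_k=0$ otherwise.

d) The supremum defining $\omega$ is attained with at most $m+2$ atoms. The function $\omega$ is nondecreasing, concave and at most $G$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

**Proof.** a) We always have $h(a)\in\mathcal K$, and repayability says exactly that $-h(a)\in\mathcal K$. Feasible points are repayable, and $h$ is continuous.

b) Take a basis of $L$. Small multiples of its vectors and of their negatives lie in $\mathcal C$, and so does their convex hull.

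c) If $I$ is empty, take $p=0$. Otherwise, suppose that $w\in L\cap\operatorname{conv}\{\mathbf e_k:k\in I\}$, and choose $k$ with $w_k>0$. Then $-w_k\mathbf e_k=-w+\sum_{j\ne k}w_j\mathbf e_j\in\mathcal K$, which contradicts $k\in I$. So this compact simplex is disjoint from $L$, and strict separation gives $p$. Its coordinates outside $I$ vanish because $p\perp L$.

d) Carathéodory's theorem, applied to the points $(h(a),\operatorname{dist}(a,\mathcal R))$, reduces the problem to $m+2$ atoms. Compactness gives attainment, and mixing distributions gives concavity. If $\mathbb E_\mu h\le0$, every atom of positive weight is feasible or is repaid by the barycenter of the other atoms. Thus $\omega(0)=0$, and compactness gives the limit. The other claims are immediate. □

Next, write $y_t=h(a_t)+J_t(a_{t+1}-a_t)$. The queue update becomes
$$Q_{t+1}=Q_t+y_t+b_t+r_t,\qquad r_t\ge0,\qquad r_{t,k}Q_{t+1,k}=0 .$$
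Remove the perturbations by setting $X_t=Q_t-\sum_{i<t}b_i$. Then
$$X_1=0,\qquad X_{t+1}=X_t+y_t+r_t,\qquad \|X_t-Q_t\|\le V .$$
Choose a constant $\beta\ge1$ with $\|y_t\|+\|r_t\|\le\beta$ for all $t$. Finally, put
$$M=\max_{t\le T+1}\|X_t\|,\qquad d_t=\operatorname{dist}(a_t,\mathcal R),\qquad D=\sum_{t=1}^T d_t .$$
Definition 1, applied to the empirical distribution of the actions, gives
$$D\le T\,\omega\big((v+V)/T\big).\tag{1}$$

**Lemma 2** *(Basic estimates).* For every $z\in\mathcal A$,
$$\langle Q_t,y_t-h(z)\rangle\le V\big(l_t(z)-l_t(a_t)\big)+T\big(\|z-a_t\|^2-\|z-a_{t+1}\|^2\big)+\frac{V^2}{4T}.\tag{2}$$
Moreover,
$$\sum_{t=1}^T\|a_{t+1}-a_t\|\le C(V+M),\qquad \max_{k,\ \tau\le T}\sum_{t=1}^{\tau}h_{t,k}(a_t)\le C(V+M).\tag{3}$$
There is also a constant $C_1$ such that, for $s<s'$ and $w\in\mathcal C$ with $\|w\|\le1$,
$$\tfrac12\|X_{s'}\|^2-\tfrac12\|X_s\|^2\le\sum_{t=s}^{s'-1}\big(\langle X_t,w\rangle+C_1V\big)+C_1V^2.\tag{4}$$

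**Proof.** Optimality of $a_{t+1}$ gives
$$\langle Vg_t+J_t^\top Q_t,a_{t+1}-z\rangle\le T\big(\|z-a_t\|^2-\|z-a_{t+1}\|^2-\|a_{t+1}-a_t\|^2\big).$$
By convexity, the left side is at least
$$V(l_t(a_t)-l_t(z))-V\|a_{t+1}-a_t\|+\langle Q_t,y_t-h(z)\rangle.$$
The inequality $Vx-Tx^2\le V^2/(4T)$ now gives (2).

The action update is a projected gradient step, so $\|a_{t+1}-a_t\|\le(V+G\|Q_t\|)/(2T)$. This proves the first part of (3). The second follows from $\sum_{t\le\tau}(y_t+b_t)\le Q_{\tau+1}$ and $\|y_t-h(a_t)\|\le G\|a_{t+1}-a_t\|$.

Since $\langle Q_{t+1},r_t\rangle=0$,
$$\tfrac12\|X_{t+1}\|^2-\tfrac12\|X_t\|^2\le\langle X_{t+1},y_t+r_t\rangle\le\langle Q_t,y_t\rangle+CV .$$
Choose $z$ with $h(z)\le w$, so that $\langle Q_t,h(z)\rangle\le\langle X_t,w\rangle+V$. Summing (2) and using $V\le T\le V^2$ proves (4). □

### 4.1. Upper bound on the violation

Inside $L$, Lemma 1(b) acts as a Slater condition. Orthogonally to $L$, we charge the growth of the queue to the distance of the actions from $\mathcal R$.

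**Lemma 3** *(Queue bound).* Every run satisfies $M^2\le C(V^2+VD)$.

**Proof.** Write $X_t=X_t^\parallel+X_t^\perp$, with components in $L$ and $L^\perp$. Define
$$\Phi_t=\tfrac12\|X_t^\perp\|^2+Td_t^2,\qquad B=(8\beta+4C_1+4G^2)V/\rho .$$
An *excursion* is a maximal interval of indices in $\{1,\dots,T+1\}$ on which $\|X_t^\parallel\|>B$. It is *high* if this norm exceeds $2B$ somewhere in it. Call a step $t\to t+1$ *low* unless both indices belong to a high excursion. At a low step, $\|X_t^\parallel\|\le2B$. Consequently $\|X_i^\perp-Q_i\|\le CV$ for $i=t,t+1$.

*Low steps.* For every $t$, let $z_t$ be a nearest point of $\mathcal R$ to $a_t$, and put $\xi_t=d_t+\|a_{t+1}-a_t\|$. Then $h(z_t)\in L$ and $\|y_t-h(z_t)\|\le G\xi_t$. At a low step, (2) gives
$$\langle X_t^\perp,y_t\rangle=\langle X_t^\perp,y_t-h(z_t)\rangle\le CV\xi_t+T(d_t^2-d_{t+1}^2)+\frac{V^2}{4T}.$$
The coordinates of $X_{t+1}^\perp$ outside $I$ vanish. If $k\in I$ and $r_{t,k}>0$, then $Q_{t+1,k}=0$, so $X^\perp_{t+1,k}\le CV$. Therefore $\langle X_{t+1}^\perp,r_t\rangle\le CV\langle p,r_t\rangle$.

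The increment of $\frac12\|X_t^\perp\|^2$ is at most $\langle X_t^\perp,y_t\rangle+\langle X_{t+1}^\perp,r_t\rangle+\beta^2$. Since $V^2\ge T$, we obtain
$$\Phi_{t+1}-\Phi_t\le CV\big(\xi_t+\langle p,r_t\rangle\big)+CV^2/T.\tag{5}$$

The right side is nonnegative, so its sum over any set of low steps is at most its sum over all steps. By (3), $\sum_t\xi_t\le D+C(V+M)$. Since $p\perp L$,
$$\sum_{t=1}^T\langle p,r_t\rangle=\langle p,X_{T+1}\rangle-\sum_{t=1}^T\langle p,y_t-h(z_t)\rangle\le C(V+M+D).$$
Thus any set of low steps increases $\Phi$ by at most $CV(V+M+D)$.

*High excursions.* Let $\{s,\dots,s'\}$ be a high excursion. Since $\|X_s^\parallel\|\le B+\beta$, it contains at least $(B-\beta)/\beta\ge\lceil V\rceil$ steps. Divide these steps into blocks of lengths between $\lceil V\rceil$ and $2\lceil V\rceil\le4V$.

On a block starting at $i$, take $w=-\rho X_i^\parallel/\|X_i^\parallel\|$, which belongs to $\mathcal C$. Throughout the block, $\langle X_t,w\rangle\le-\rho B+4\beta V$. By (4) and the choice of $B$, each block decreases $\frac12\|X\|^2$ by at least $\rho BV/2$. Because $\|X_{s'}^\parallel\|>B$,
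$$\Phi_{s'}-\Phi_s\le-\tfrac12\rho BV+2\beta B+G^2V^2\le0 .$$
The last inequality uses $\rho B\ge4G^2V$ and $V\ge\kappa\ge8\beta/\rho$.

*Combining the estimates.* Suppose that $t$ is outside all high excursions or is the first index of one. Then $\|X_t^\parallel\|\le2B$, and the preceding steps consist of low steps and complete high excursions. As $\Phi_1\le G^2V^2$, we get $\|X_t\|^2\le CV(V+M+D)$.

Within a high excursion starting at $s$, the block estimate gives $\|X_t\|\le\|X_s\|+4\beta V$. Hence $M^2\le CV(V+M+D)$. Absorbing the term $CVM$ finishes the proof. □

**Theorem 1** *(Upper bound).* Under Assumptions 1 and 2,
$$W^2\le C\big(V^2+VT\,\omega(W/T)\big).$$

**Proof.** By (3), $v+V\le C(V+M)$. Apply Lemma 3, then (1) and the monotonicity of $\omega$, and take the supremum over losses. □

### 4.2. Lower bound on the violation

In general, later rounds can cancel the violation that built up a large queue. For a fixed constraint, this cannot happen once the queue is much larger than $V$.

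**Lemma 4** *(Large queues leave a final violation).* Every run satisfies $M\le C(V+v)$.

**Proof.** Call a unit vector $q$ *exposing* if $\langle q,w\rangle\ge0$ for all $w\in\mathcal C$. In that case $q\ge0$, and we put $\eta_q=\frac12\min\{q_k:q_k>0\}$. Otherwise, choose $w_q\in\mathcal C$ with $\|w_q\|\le1$ and $\langle q,w_q\rangle<0$, and put $\eta_q=-\frac12\langle q,w_q\rangle$. Fix a finite cover of the unit sphere by open balls with centers $q$ and radii $\eta_q/2$. The radii in this cover are bounded below by a constant.

Assume $M>0$, and let $\|X_{s'}\|=M$. Choose a ball of the cover containing $X_{s'}/M$, with center $q$, and write $\eta=\eta_q$. Let $s<s'$ be the last index with $\|X_s/M-q\|>\eta$. It exists because $X_1=0$ and $\eta\le1/2$. Note that $s'-s\ge\eta M/(2\beta)$.

If $q$ is not exposing, then $\langle X_t,w_q\rangle\le-\eta M+\beta$ for $s\le t<s'$. Inequality (4) and the maximality of $M$ give
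$$0\le(s'-s)(-\eta M+\beta+C_1V)+C_1V^2 ,$$
which forces $M\le CV$.

Suppose that $q$ is exposing. We may assume $\eta M>V$. For $s<t\le s'$ and $q_k>0$, we then have $Q_{t,k}\ge\eta M-V>0$. Hence $\langle q,r_t\rangle=0$ for $s\le t<s'$, and
$$\sum_{t=s}^{s'-1}\langle q,y_t\rangle=\langle q,X_{s'}-X_s\rangle\ge M\big(1-\tfrac{\eta^2}{8}\big)-M\big(1-\tfrac{\eta^2}{2}\big)=\tfrac38\eta^2M .$$
Convexity gives $y_t\le h(a_{t+1})$, and $\langle q,h\rangle\ge0$ on $\mathcal A$. Therefore
$$\tfrac38\eta^2M\le\sum_{t=1}^{T+1}\langle q,h(a_t)\rangle\le\sqrt m\,(v+\sigma)+G.\qquad\square$$

**Theorem 2** *(Lower bound).* Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$,
$$\omega(\varepsilon)\le3\,\omega(W/T)+C\,\frac WT+C\,\frac WV\,\varepsilon .$$

**Proof.** We turn an optimal distribution for $\omega(\varepsilon)$ into a slow path, and use the losses to pull the algorithm along it.

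*The path.* Let the distribution have atoms $u_1,\dots,u_N$, weights $\mu_i$ and barycenter $\bar u$, where $N\le m+2$. Put $n=\lceil8GT/V\rceil$. Assumption 2 gives $n+\sigma\le CV/\kappa$.

A *trip of type $i$* consists of the points
$$\bar u+\phi_j(u_i-\bar u),\qquad \phi_j=\min\{j/n,\ 1,\ 3-j/n\},\qquad j=1,\dots,3n .$$
Let $H_i$ be the sum of $h$ over this trip. Convexity gives $\sum_i\mu_iH_i\le3n\varepsilon\mathbf 1$.

Let $N_i(j)$ count trips of type $i$ among the first $j$ trips. Choose the type of trip $j$ to maximize $j\mu_i-N_i(j-1)$. The numbers $j\mu_i-N_i(j)$ then stay above $-1$ and sum to zero, so their absolute values are at most $N$.

Concatenating the trips gives a path $\bar a_t$. Accounting for the counting errors and for incomplete trips, we have, for all $t$ and all $s\le s'$,
$$\|\bar a_{t+1}-\bar a_t\|\le\frac V{8T},\qquad \sum_{t=s}^{s'}\big(h(\bar a_t)-\varepsilon\mathbf 1\big)\le Cn\mathbf 1.\tag{6}$$
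Each complete trip spends at least $n$ rounds at its atom, so
$$\sum_{t=1}^T\operatorname{dist}(\bar a_t,\mathcal R)\ge\tfrac13T\omega(\varepsilon)-Cn.\tag{7}$$

Define a reference queue by $\bar Q_1=0$ and
$$\bar Q_{t+1}=[\bar Q_t+h(\bar a_t)+b_t-\varepsilon\mathbf 1]_+.$$
Each coordinate is a maximum of interval sums of its increments, so (6) gives $\|\bar Q_t\|\le C(n+\sigma)$. For large $\kappa$, this implies $G\|\bar Q_t\|\le V/4$.

*Tracking.* Run Algorithm 1 with $l_t(a)=\|a-\bar a_t\|$. Put
$$\Delta_t=\|a_t-\bar a_t\|,\qquad E_t=\tfrac12\|Q_t-\bar Q_t\|^2+T\Delta_t^2 .$$
Since $[\cdot]_+$ is nonexpansive, the first term of $E_t$ increases by at most
$$\langle Q_t-\bar Q_t,\ y_t-h(\bar a_t)+\varepsilon\mathbf 1\rangle+C .$$
Apply (2) with $z=\bar a_t$, together with the three estimates
$$-\langle\bar Q_t,y_t-h(\bar a_t)\rangle\le\tfrac V4\big(\Delta_t+\|a_{t+1}-a_t\|\big),$$
$$\langle Q_t-\bar Q_t,\varepsilon\mathbf 1\rangle\le\sqrt m\,\varepsilon(V+M),$$
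$$T\big(\Delta_{t+1}^2-\|a_{t+1}-\bar a_t\|^2\big)\le2T\|\bar a_{t+1}-\bar a_t\|\,\Delta_{t+1}\le\tfrac V4\Delta_{t+1}.$$
The result is
$$E_{t+1}-E_t\le-\tfrac{3V}4\Delta_t+\tfrac V4\Delta_{t+1}+\tfrac V4\|a_{t+1}-a_t\|+C\varepsilon(V+M)+CV^2/T .$$
Sum over $t$, using (3), $E_1\le G^2V^2$ and $\Delta_{T+1}\le G$. With Lemma 4, this yields
$$\sum_{t=1}^T\Delta_t\le C(V+M)\Big(1+\frac{T\varepsilon}V\Big)\le CW\Big(1+\frac{T\varepsilon}V\Big).$$
Finally, $\operatorname{dist}(\bar a_t,\mathcal R)\le d_t+\Delta_t$. Combine this with (1), (7) and $n\le CW$, and divide by $T/3$. □

### 4.3. Performance characterisation

Fix $\mathcal A$, $h$ and $G$. Limits below are along any sequence of horizons, weights and perturbations satisfying Assumptions 1 and 2 with $V/T\to0$.

**Corollary 1** *(Replacement for the Slater condition).* If $\omega(\varepsilon)=O(\varepsilon)$, then $W=O(V)$. Otherwise $W/V\to\infty$. In both cases $W=o(\sqrt{VT})$.

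**Proof.** If $\omega(\varepsilon)=O(\varepsilon)$, Theorem 1 gives $W^2\le C(V^2+VW)$, so $W=O(V)$.

Conversely, suppose that $W/V$ is bounded along a subsequence. Then $W/T\to0$ along it. Passing to the limit in Theorem 2, for each fixed $\varepsilon$, gives $\omega(\varepsilon)=O(\varepsilon)$.

Lastly, Theorem 1 and $\omega\le G$ give $W\le C\sqrt{VT}$. Hence $\omega(W/T)\to0$, and a second application of Theorem 1 gives $W=o(\sqrt{VT})$. □

**Corollary 2** *(Exact rate).* Suppose that $\omega(\varepsilon)\asymp\varepsilon^\theta$ on $(0,1]$, where $0<\theta<1$. Then the worst-case violation of Algorithm 1 is
$$\Theta\big(T(V/T)^{1/(2-\theta)}\big).$$
For $V\asymp T^{1-\delta}$, this is $\Theta(T^{1-\delta/(2-\theta)})$.

**Proof.** Put $x=W/T$ and $\gamma=V/T$, so that $x\ge\gamma$ and $x\to0$. Theorem 1 gives $x^2\le C(\gamma^2+\gamma x^\theta)$. Hence $x\le C\gamma^{1/(2-\theta)}$.

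Choose a constant $A$ such that $\omega(Ax)-3\omega(x)\ge x^\theta$ whenever $Ax\le1$. Theorem 2 with $\varepsilon=Ax$ gives $x^\theta\le Cx+Cx^2/\gamma\le Cx^2/\gamma$. Thus $x\asymp\gamma^{1/(2-\theta)}$. The additive term $V$ in $W$ is negligible because $\theta<1$. □

**Corollary 3** *(Two classes of problems).*

a) If $\mathcal A$ is a polytope and each $h_k$ is a maximum of finitely many affine functions, then $W=O(V)$.

b) If $\mathcal A$ and $h$ are semialgebraic, then either $W=O(V)$ or Corollary 2 applies with a rational $\theta$.

**Proof.** a) The set $\mathcal C$ is a polyhedron containing the origin, so $\mathcal K=\{w:\langle q_i,w\rangle\ge0\text{ for all }i\}$ for finitely many vectors $q_i\ge0$. Put $q=\sum_iq_i$. The polyhedral convex function $\langle q,h\rangle$ is nonnegative on $\mathcal A$, with zero set $h^{-1}(L)=\mathcal R$.

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. It gives $\operatorname{dist}(a,\mathcal R)\le C\langle q,h(a)\rangle$ on $\mathcal A$. Taking expectations shows that $\omega(\varepsilon)\le C\varepsilon$.

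b) Lemma 1(a,d) and the Tarski–Seidenberg theorem show that $\omega$ is semialgebraic. Near $0^+$, such a function is identically zero or asymptotic to a nonzero multiple of $\varepsilon^\theta$ with $\theta$ rational [17]. Lemma 1(d) forces $0<\theta\le1$. Apply Corollaries 1 and 2. □

**Remark 2.** The constants must depend on the constraint. Take $\mathcal A=[0,1]$, $a_1=1$, $l_t(a)=-a$ and the horizon-dependent constraint $h(a)=a\sqrt{V/T}$. Then $J_tQ_t\le V$ throughout, the action stays at $1$, and $v=\sqrt{VT}$.

### 4.4. Arbitrarily varying constraints

No fixed constraint attains the order $\sqrt{VT}$. When the constraints vary freely, the dynamic regret guarantee itself forces this order.

Let $\mathcal A=[0,1]\times\{z\in\mathbb R^T:\|z\|\le1\}$. A *$\lambda$-instance* is a sequence, fixed in advance, of affine losses and scalar affine constraints whose absolute values and gradient norms are at most 2, with $h_t(0)\le-\lambda$ for all $t$.

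**Theorem 3** *(Lower bound for all algorithms).* Let $C_0\ge1$, $0\le\lambda\le(16C_0)^{-2}$ and $0<V/T\le(16C_0)^{-2}$. Suppose that a possibly randomized algorithm satisfies
$$\mathbb E\sum_{t=1}^T\big(l_t(a_t)-l_t(a_t^*)\big)\le C_0\Big(V+\frac TV\sum_{t<T}\|a_{t+1}^*-a_t^*\|\Big)\tag{8}$$
on every $\lambda$-instance, for every choice of minimizers $a_t^*$ of $l_t$ subject to $h_t\le0$. Then, on some $\lambda$-instance,
$$\mathbb E\sum_{t=1}^Th_t(a_t)\ge\frac1{64C_0}\min\Big\{\sqrt{VT},\ \frac V\lambda\Big\},$$
where division by zero gives $+\infty$.

**Proof.** Set
$$\gamma=\frac VT,\qquad \varepsilon_0=\frac{\min\{\sqrt\gamma,\gamma/\lambda\}}{16C_0},\qquad n=\lceil\varepsilon_0^{-2}\rceil,\qquad \varepsilon=n^{-1/2}\in[\varepsilon_0/2,\varepsilon_0].$$
Draw independent uniform signs $\zeta_t$, and define
$$l_t(x,z)=-x,\qquad h_t(x,z)=\varepsilon-(\lambda+\varepsilon)(1-x)-\zeta_t\langle\mathbf e_t,z\rangle .$$
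Every realization is a $\lambda$-instance.

Divide time into blocks of length $n$, the last possibly shorter. In a block $\mathcal B$, the point $(1,\varepsilon\sum_{t\in\mathcal B}\zeta_t\mathbf e_t)$ is a feasible minimizer in every round. These minimizers have path length at most $2T/n$. Writing $x_t$ for the first coordinate of $a_t$, (8) gives
$$\mathbb E\sum_t(1-x_t)\le C_0T(\gamma+2\varepsilon^2/\gamma).$$
Since $\zeta_t$ is independent of $a_t$,
$$\frac1T\,\mathbb E\sum_th_t(a_t)\ge\varepsilon-C_0\lambda\gamma-C_0\varepsilon\gamma-\frac{2C_0\lambda\varepsilon^2}{\gamma}-\frac{2C_0\varepsilon^3}{\gamma}.$$
Each subtracted term is at most $\varepsilon/8$. For the first, use the bound on $\lambda$ and $\varepsilon\ge\gamma/(32C_0)$. For the second, use the bound on $\gamma$. For the last two, use $\varepsilon\le\varepsilon_0$. The expected violation is therefore at least $T\varepsilon_0/4$, and some realization of the signs attains at least this value. □

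**Remark 3.** For $V\ge\sqrt T$, the proof of Theorem 1 in [1] gives (8) for Algorithm 1, with an absolute constant $C_0$. Theorems 2 and 3 there give violation $O(\min\{\sqrt{VT},V/\lambda\})$. Both bounds are therefore optimal in the range above, including the factor $1/\lambda$.

## 5. Worked examples

In this section $b_t=0$.

### 5.1. The force constraint

Let $h(F_1,F_2)=F_1^2/F_2$ on $[-1,1]\times[1,2]$. Since $h\ge0$, we have $\mathcal R=\{F_1=0\}$. Jensen's inequality and the point $(\sqrt\varepsilon,1)$ give $\sqrt\varepsilon\le\omega(\varepsilon)\le\sqrt{2\varepsilon}$ for $\varepsilon\le1$. By Corollary 2, the worst-case violation is $\Theta(V^{2/3}T^{1/3})$.

### 5.2. Comparison with static error bounds

Let $Z=\{a\in\mathcal A:h(a)\le0\}$. A *linear error bound* is an inequality
$$\operatorname{dist}(a,Z)\le C\max_k[h_k(a)]_+\qquad(a\in\mathcal A).$$

**Proposition 1.** Under a linear error bound, every constant loss sequence gives $v=O(V)$. However, for each $\theta\in(0,1)$, there is a planar problem with three linear constraints that satisfies a linear error bound and has $\omega(\varepsilon)\asymp\varepsilon^\theta$.

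**Proof.** Suppose that $l_t=l$ for all $t$. Fix $\tau\le T$. Let $\hat a$ be the mean of $a_1,\dots,a_\tau$, and let $z$ be its projection onto $Z$. The increment of $\frac12\|Q_t\|^2$ is at most $\langle Q_t,y_t\rangle+C$. Summing (2) and applying Jensen's inequality to $l$ gives
$$\tfrac12\|Q_{\tau+1}\|^2\le CV^2+V\tau\|z-\hat a\| .$$
The error bound, convexity of $h$ and (3) give $\tau\|z-\hat a\|\le C(V+M)$. Hence $M^2\le CV(V+M)$. So $M=O(V)$, and $v=O(V)$ by (3).

For the second claim, take
$$\mathcal A=\{x\in\mathbb R^2:|x_1|^{1/\theta}\le x_2\le1\},\qquad h(x)=(x_2,\ x_1,\ -x_1).$$
Here $Z=\{0\}$ and $\|x\|\le\sqrt2\max_kh_k(x)$, which is a linear error bound. Since $x_2\ge0$ on $\mathcal A$, we also have $\mathcal R=\{0\}$.

If $\mathbb E x_2\le\varepsilon\le1$, Jensen's inequality gives $\mathbb E\|x\|\le\varepsilon^\theta+\varepsilon$. The equal mixture of the points $(\pm\varepsilon^\theta,\varepsilon)$ shows that $\omega(\varepsilon)\ge\varepsilon^\theta$. □

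For rational $\theta$ this example is semialgebraic, so every exponent allowed by Corollary 3(b) occurs. Alternating losses make the positive and negative values of $x_1$ cancel in two queues while the remaining queue keeps growing. This is why $\omega$ must be defined through mixtures of actions.

## 6. Conclusion

For a fixed constraint and in the parameter range of Assumption 2, the virtual queue has the Slater rate exactly when the repayment modulus is $O(\varepsilon)$. A modulus of order $\varepsilon^\theta$ with $0<\theta<1$ gives the exact exponent $1-\delta/(2-\theta)$. The two exponents of [1] are the endpoints of this range. For arbitrarily varying constraints in high dimension with a small margin, both of their bounds are optimal at their regret guarantee.

Two cases remain open: the exact rate for $V$ below the threshold of Assumption 2, and a corresponding modulus for constraints chosen adversarially from a prescribed family.
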